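# Sharp limits on the choice of denominator in linear fractional relaxations of sum-of-linear-ratios problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Sun, Qiao and Gao bound a sum of $p$ linear ratios over a polytope by relaxing every ratio to one common denominator. We determine how much a better choice of this denominator can gain. Let $R$ be the sum of the ranges of the ratios, and let the denominators be positive and within Hilbert projective distance $D$ of each other. One relaxation has error at most $R\tanh(D/4)$. We construct instances on which rectangular branching on the ratios needs exponentially many nodes in $p$ to lower this constant, even if each node uses its own affine common denominator and any bounds valid on its whole cell. By contrast, branching on the largest suitably scaled denominator gives error $R\tanh(D/8)$ with $O(p^2)$ linear programs. When $p$ is part of the input, no polynomial-time algorithm has a smaller constant unless P = NP, and in an oracle model a smaller constant requires exponentially many convex subproblems. For a fixed number of groups of denominators with prescribed distance bounds, the optimal polynomial-time error is the value of an explicit packing problem.

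**Keywords:** global optimization; fractional program; branch and bound; Hilbert projective metric; hardness of approximation

**Mathematics Subject Classification:** 90C26, 90C32, 90C60

## 1. Introduction

We consider the sum-of-linear-ratios problem

$$
\text{(SLR)}\qquad \varphi^*=\min_{x\in\mathcal X}\ \varphi(x),\qquad \varphi(x)=\sum_{i=1}^p r_i(x),\qquad r_i(x)=\frac{c_i(x)}{d_i(x)},
$$

where $\mathcal X=\{x\in\mathbb R^n: Ax\le b\}$ is a nonempty polytope, the functions $c_i,d_i$ are affine, and every $d_i$ is positive on $\mathcal X$.

For $p=1$, the Charnes–Cooper transformation (CCT) turns SLR into a linear program [2]. For $p=2$, the problem is already NP-hard [3]. For fixed $p$, approximation schemes exist under positivity assumptions [4, 5], but their running times are exponential in $p$.

Most exact methods use branch and bound (BB). Kuno [6] estimated each ratio on a trapezoid in the plane of its numerator and denominator. Later algorithms first apply the CCT to one denominator and then branch in $p-1$ dimensions, with linear [7, 8] or second-order cone [9] relaxations. He, Liu and Tawarmalani [10] developed a general correspondence between convex hulls under such projective maps. The algorithm LFRBBR of Zhang, Sun, Qiao and Gao [1] underestimates every $r_i$ by two fractions with denominator $d_p$. If $\underline\mu_i\le r_i\le\overline\mu_i$ and $L_i\le d_i/d_p\le U_i$, the proof of their Theorem 2.3 bounds the error by

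$$
\sum_{i<p}(\overline\mu_i-\underline\mu_i)\left(1-\frac{L_i}{U_i}\right). \tag{1.1}
$$

Nothing in SLR singles out $d_p$, so it is natural to ask how far a better choice can improve (1.1). To measure this without favoring any denominator, put

$$
\Delta_i=\max_{\mathcal X}r_i-\min_{\mathcal X}r_i,\qquad R=\sum_i\Delta_i,\qquad M_{ij}=\max_{\mathcal X}\frac{d_i}{d_j},\qquad D_{ij}=\ln(M_{ij}M_{ji}).
$$

The number $D_{ij}$ is the Hilbert projective distance between $d_i$ and $d_j$. We assume $R>0$, since otherwise $\varphi$ is constant. For instances with all $D_{ij}\le D$, (1.1) gives the root error $R(1-e^{-D})$. We prove that this class has two distinct sharp thresholds as $p$ grows.

1. **The threshold of the method of [1] is $\tanh(D/4)$.** Its root error is at most $R\tanh(D/4)$. Any smaller constant can require $2^{\Omega(p)}$ rectangles, even if each has its own affine common denominator and the best bounds valid on its cell (Theorems 2.1 and 3.1).
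2. **The threshold of the problem is $\tanh(D/8)$.** A subdivision into $p$ cells, each using a different $d_k$, has error at most $R\tanh(D/8)$. Here $D$ may even be replaced by a weighted mean distance (Theorem 2.2). Any smaller constant is NP-hard to achieve, and needs $2^{\Omega(p)}$ convex subproblems in an oracle model (Theorems 3.2 and 3.3).

More generally, Theorems 2.3 and 3.2 determine the polynomial-time threshold for every fixed pattern of distance bounds between groups of denominators.

To our knowledge these thresholds are new, but several ingredients are not. The estimators are those of [1], which are trapezoidal estimators [6, 8] after the CCT. The function $\tanh(D/4)$ is Birkhoff's contraction coefficient [11], and Theorem 2.1 is a relative of the sharp total variation bound of Cohen and Fausti [12]. Our reduction follows the use of two-prover games in nonlinear programming [13], with a biased long code [14]. Hiding a point outside a convex body is a standard oracle argument [15], and our choice of body is suggested by [16]. The main new steps are the subdivisions that match these lower bounds and the example that separates the two thresholds.

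Section 2 develops the relaxations and branching rules. Section 3 constructs the worst-case instances, and Section 4 concludes.

## 2. Theoretical framework

### 2.1. Linear fractional relaxation with an arbitrary denominator

Let $Y\subseteq\mathcal X$ be a nonempty polytope. An affine function $h$ and numbers $\underline\mu_i,\overline\mu_i,L_i,U_i$ are *admissible on $Y$* if, throughout $Y$,

$$
h>0,\qquad \underline\mu_i\le r_i\le\overline\mu_i,\qquad 0<L_i\le s_i:=d_i/h\le U_i\qquad(1\le i\le p).
$$

Given admissible data, define

$$
\theta_i^1=\overline\mu_i+\frac{c_i-\overline\mu_id_i}{L_ih},\qquad
\theta_i^2=\underline\mu_i+\frac{c_i-\underline\mu_id_i}{U_ih},\qquad
V(Y)=\min_{x\in Y}\sum_{i=1}^p\max\{\theta_i^1(x),\theta_i^2(x)\}. \tag{2.1}
$$

All fractions have denominator $h$, so the CCT computes $V(Y)$ by one linear program. Taking $h=d_p$ and $L_p=U_p=1$ gives $\theta_p^1=\theta_p^2=r_p$ and recovers the relaxation of [1].

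**Theorem 2.1.** *For admissible data and every $x\in Y$,*

$$
0\le r_i(x)-\max\{\theta_i^1(x),\theta_i^2(x)\}\le e_i:=(\overline\mu_i-\underline\mu_i)\tanh\left(\frac14\ln\frac{U_i}{L_i}\right).
$$

*Hence a minimizer $\hat x$ in (2.1) satisfies $V(Y)\le\min_Y\varphi\le\varphi(\hat x)\le V(Y)+\sum_ie_i$.*

*Proof.* Omit the index $i$. Substituting $c=rd$ gives

$$
r-\max\{\theta^1,\theta^2\}=\min\left\{(\overline\mu-r)\Big(\frac sL-1\Big),\ (r-\underline\mu)\Big(1-\frac sU\Big)\right\}. \tag{2.2}
$$

This is nonnegative, and it vanishes if $L=U$. Otherwise, average the two terms with weights proportional to $1-s/U$ and $s/L-1$. The minimum is at most this average, which equals

$$
(\overline\mu-\underline\mu)\frac{U+L-s-LU/s}{U-L}\le(\overline\mu-\underline\mu)\frac{\sqrt U-\sqrt L}{\sqrt U+\sqrt L}=e .
$$

The inequality uses $s+LU/s\ge2\sqrt{LU}$. □

**Remark 2.1.** With $Y=\mathcal X$, $h=d_p$ and exact bounds, the error is at most $\sum_i\Delta_i\tanh(D_{ip}/4)\le R\tanh(D/4)$.

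### 2.2. Branching rule

Define weights, a mean distance and scaling factors by

$$
w_i=\frac{\Delta_i}{R},\qquad \overline D=\sum_{i,j}w_iw_jD_{ij},\qquad \sigma_i=\prod_jM_{ij}^{w_j}.
$$

We branch on which scaled denominator is largest:

$$
\mathcal X_k=\left\{x\in\mathcal X:\ \frac{d_j(x)}{\sigma_j}\le\frac{d_k(x)}{\sigma_k}\ \text{ for all }j\right\},\qquad k=1,\dots,p .
$$

These polytopes cover $\mathcal X$.

**Algorithm 1** (largest-denominator branching)

1. Compute the extreme values of each $r_i$, all $M_{ij}$, and all $\sigma_i$.
2. For each nonempty $\mathcal X_k$, solve (2.1) with
$$h=d_k,\qquad \underline\mu_j=\min_{\mathcal X}r_j,\qquad \overline\mu_j=\max_{\mathcal X}r_j,\qquad L_j=1/M_{kj},\qquad U_j=\sigma_j/\sigma_k .$$
3. Return the least value $\mathcal{LB}$ found and a minimizer $\hat x$ attaining it.

**Theorem 2.2.** *Algorithm 1 solves $p^2+p$ single-ratio problems and at most $p$ relaxations, and*

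$$
\mathcal{LB}\le\varphi^*\le\varphi(\hat x)\le\mathcal{LB}+R\tanh(\overline D/8).
$$

*Proof.* The data in Step 2 are admissible by the definitions of $M_{kj}$ and $\mathcal X_k$. On a nonempty cell, $\omega_j:=\ln(U_j/L_j)\ge0$. Moreover,

$$
\sum_jw_j\omega_j=\sum_jw_j\ln\sigma_j-\ln\sigma_k+\sum_jw_j\ln M_{kj}. \tag{2.3}
$$

The last two terms cancel. The first equals $\sum_{i,j}w_iw_j\ln M_{ij}=\overline D/2$, whatever $k$ is. Since $\tanh$ is concave on $[0,\infty)$,

$$
\sum_je_j=R\sum_jw_j\tanh(\omega_j/4)\le R\tanh(\overline D/8).
$$

The cells cover $\mathcal X$, so Theorem 2.1 gives the claim. □

**Remark 2.2.** For rational input, replace each $\sigma_i$ by a rational number in $[\sigma_i,e^\gamma\sigma_i]$. This increases (2.3) by at most $\gamma$ and the error by at most $\gamma R/4$. The running time is then polynomial in the input length and $\log(1/\gamma)$.

**Remark 2.3.** The theorem would be immediate for $D=\max D_{ij}$ if the denominators could be rescaled so that all $M_{ij}\le e^{D/2}$. In general they cannot. On the standard simplex in $\mathbb R^p$, let $d_i(x)=\sum_l e^{D((i-l)\bmod p)/p}x_l$. Then $D_{ij}=D$ for $i\ne j$, while $M_{i,i+1}=e^{D(1-1/p)}$ for every $i$ modulo $p$. Rescaling does not change the product of these $p$ numbers.

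### 2.3. Groups of denominators

A *profile* $(W,B)$ consists of positive rationals $W_1,\dots,W_t$ and a symmetric nonnegative $t\times t$ matrix $B$. An instance *has this profile* if it comes with a partition of $\{1,\dots,p\}$ into nonempty groups $I_1,\dots,I_t$ such that

$$
R_a:=\sum_{i\in I_a}\Delta_i\le W_a,\qquad D_{ij}\le B_{ab}\quad(i\in I_a,\ j\in I_b).
$$

Its *packing value* is

$$
T(W,B)=\max\left\{\sum_{a=1}^tW_a\tanh\frac{\omega_a}4:\ \omega\ge0,\ \ \omega_a+\omega_b\le B_{ab}\ \text{ for all }a,b\right\}. \tag{2.4}
$$

The constraints include $a=b$. For one group with $W_1=1$ and $B_{11}=D$, the value is $\tanh(D/8)$.

**Theorem 2.3.** *Fix a profile, and let $\gamma\in(0,1]$ be rational. For every instance with this profile, one can find a feasible $\hat x$ and a bound $\mathcal{LB}\le\varphi^*$ with*

$$
\varphi(\hat x)-\mathcal{LB}\le T(W,B)+\gamma\sum_aW_a
$$

*by solving at most $\big(p(1+2B_{\max}/\gamma)\big)^{t^2}$ relaxations, where $B_{\max}=\max B_{ab}$. For rational input, the running time is polynomial in the input length and $1/\gamma$.*

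*Proof.* For $i\in I_a$, put $u_i=\Delta_i/R_a$, or $u_i=1/|I_a|$ if $R_a=0$. For each index $i$ and group $b$, choose a positive rational $\sigma_{ib}$ with

$$
0\le\ln\sigma_{ib}-\sum_{j\in I_b}u_j\ln M_{ij}\le\gamma .
$$

A *guess* assigns to each ordered pair $(a,b)$ an index $k\in I_a$ and a number $z=(1+\gamma)^l/M_{pk}$, where $l$ is an integer with $0\le l\le2B_{\max}/\gamma$. The pair imposes the inequalities

$$
\frac{d_i}{d_p}\le(1+\gamma)z\,\frac{\sigma_{ib}}{\sigma_{kb}}\quad(i\in I_a),\qquad
\frac{d_j}{d_p}\ge\frac z{M_{kj}}\quad(j\in I_b). \tag{2.5}
$$

The cell of a guess consists of the points of $\mathcal X$ that satisfy (2.5) for all pairs.

These cells cover $\mathcal X$. Indeed, given $x$ and $(a,b)$, let $k$ maximize $d_k(x)/\sigma_{kb}$ over $I_a$. Since $D_{kp}\le B_{\max}$ and $\ln(1+\gamma)\ge\gamma/2$, some permitted $z$ satisfies $z\le d_k(x)/d_p(x)\le(1+\gamma)z$. Then (2.5) holds at $x$.

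On a nonempty cell, use $h=d_p$, the ranges of the ratios on $\mathcal X$, and the tightest bounds $L_i,U_i$ occurring in (2.5). For each pair $(a,b)$,

$$
\sum_{i\in I_a}u_i\ln U_i-\sum_{j\in I_b}u_j\ln L_j\le2\gamma+\sum_{i\in I_a}\sum_{j\in I_b}u_iu_j\ln M_{ij}.
$$

Put $\omega_a=\sum_{i\in I_a}u_i\ln(U_i/L_i)\ge0$. Adding the inequalities for $(a,b)$ and $(b,a)$ gives $\omega_a+\omega_b\le B_{ab}+4\gamma$. Thus the numbers $\max\{\omega_a-4\gamma,0\}$ are feasible in (2.4). Because $\tanh$ is concave and 1-Lipschitz on $[0,\infty)$,

$$
\sum_ie_i\le\sum_aR_a\tanh(\omega_a/4)\le T(W,B)+\gamma\sum_aW_a .
$$

Return the least relaxation value and its minimizer, and apply Theorem 2.1. The number of guesses is as stated, and all their data have polynomial length and can be computed in polynomial time. □

## 3. Worst-case instances

### 3.1. Rectangular branching with arbitrary affine denominators

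For a rectangle $\mathcal H=\prod_{i=1}^p[\underline\mu_i,\overline\mu_i]$, define the cell $\mathcal X_{\mathcal H}=\{x\in\mathcal X:(r_1(x),\dots,r_p(x))\in\mathcal H\}$. A *rectangular $\epsilon$-certificate* is a finite family of rectangles with two properties:

- their cells cover $\mathcal X$;
- each nonempty cell has admissible data, with the sides of $\mathcal H$ as ratio bounds, for which $V(\mathcal X_{\mathcal H})\ge\varphi^*-\epsilon$.

The function $h$ may be any affine function positive on the cell, and it may change from cell to cell.

**Remark 3.1.** A run of LFRBBR with valid bounds $L_i,U_i$ that stops after $N$ iterations yields such a certificate with at most $1+2pN$ rectangles. Take the full range of $r_p$ as the last side. Pruned and remaining nodes satisfy the required inequality. Region elimination [1, Theorem 2.5] divides each child into at most $p$ pieces. The closure of a discarded piece has $\sum_i\underline\mu_i\ge\varphi^*$, so it also qualifies, because $\theta_i^2\ge\underline\mu_i$ on its cell.

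**Theorem 3.1.** *Let $D>0$, $\tau=\tanh(D/4)$ and $0<\delta<\tau$. For all sufficiently large $p$, there is an instance with $3p$ variables, $O(p^2)$ constraints, all $\Delta_i=1$ and all $D_{ij}\le D$, for which every rectangular $(\tau-\delta)p$-certificate has at least*

$$
\tfrac12\left(1+e^{-D/2}\right)^{\delta p/8}
$$

*rectangles.*

*Proof.* Put $\kappa=e^{D/2}$, $\rho=\kappa/(\kappa+1)$ and $\eta=\delta/8$. Then $\tau=(\kappa-1)/(\kappa+1)$ and $\eta<1-1/\kappa$. Assume $p>\max\{4/\eta^2,\kappa/\eta\}$.

*The instance.* The variables are $c,y,z\in\mathbb R^p$. Let $d_i=1+y_i-z_i$ and $r_i=c_i/d_i$, and define $\mathcal X$ by

$$
\begin{gathered}
y,z\ge0,\qquad\sum_i(y_i+z_i)\le3\eta p,\qquad\sum_ic_i\ge(\rho-2\eta)p,\\
0\le c_i\le d_i,\qquad 1/\kappa\le d_i\le\kappa d_j\qquad\text{for all }i,j.
\end{gathered}
$$

Then $0\le r_i\le1$ and $D_{ij}\le D$. From $c_i=r_id_i\le r_i+y_i$ we obtain

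$$
\varphi^*\ge(\rho-5\eta)p. \tag{3.1}
$$

Call $v\in\{0,1\}^p$ *good* if $\sum_iv_i\ge(\rho-2\eta)p$. A good $v$ is the ratio vector of the feasible point $(v,0,0)$. Every vector with at most one zero is good, so $\Delta_i=1$. Call a side of a rectangle *full* if it contains $[0,1]$.

We claim that a rectangle of the certificate that contains a good $v$ has at least $\eta p$ sides that are not full. Suppose that $\mathcal H$ violates this claim.

*Test points.* Set $\mu_i=\rho$ on full sides and $\mu_i=v_i$ on the others. Then $\mu\in\mathcal H$ and $|\sum_i\mu_i-\rho p|\le\eta p$. Consider the affine subspace given by $c_i=\mu_id_i$ for all $i$, parametrized by $(y,z)$. Let $x^0$ be its point with all $y_i=z_i=\eta$. Within this subspace, apply to $x^0$ any one of the following moves:

- (a) for a set $S$ and a fixed sign, add $\pm\eta$ to all $y_i$ with $i\in S$, or to all $z_i$ with $i\in S$;
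- (b) add $\kappa-1$ to one $y_i$, or add $1-1/\kappa$ to one $z_i$.

Each move keeps $y,z\ge0$ and changes $(y,z)$ by at most $\eta p$ in the $\ell_1$ norm. It therefore changes $\sum_ic_i$ by at most $\eta p$. Afterwards each denominator equals either $1$ or one other fixed number in $[1/\kappa,\kappa]$. Hence $x^0$ and all the resulting points lie in $\mathcal X_{\mathcal H}$.

*The common denominator.* Rescaling $h$ together with $L_i,U_i$ leaves (2.1) unchanged. On the subspace we may therefore write

$$
h=1+\sum_i\alpha_i(y_i-\eta)+\sum_i\beta_i(z_i-\eta).
$$

Positivity of $h$ after the moves (a) gives $|\sum_{i\in S}\alpha_i|<1/\eta$ and $|\sum_{i\in S}\beta_i|<1/\eta$ for every $S$. Consequently,

$$
\sum_i(|\alpha_i|+|\beta_i|)\le4/\eta<\eta p. \tag{3.2}
$$

Evaluating $1/U_i\le h/d_i\le1/L_i$ after the moves (b) gives

$$
1-\frac1{U_i}\ge\frac{\kappa-1}{\kappa}(1-\alpha_i),\qquad\frac1{L_i}-1\ge(\kappa-1)(1+\beta_i).
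$$

*The gap.* At $x^0$, every $s_i$ equals $1$. On a full side, $\overline\mu_i-\rho\ge1/(\kappa+1)$ and $\rho-\underline\mu_i\ge\kappa/(\kappa+1)$. The error (2.2) of that term is thus at least

$$
\tau\min\{1+\beta_i,1-\alpha_i\}\ge\tau-|\alpha_i|-|\beta_i|.
$$

The other errors are nonnegative. By (3.2) and (3.1),

$$
V(\mathcal X_{\mathcal H})<(\rho+\eta)p-\tau(1-\eta)p+\eta p\le(\rho-\tau+3\eta)p\le\varphi^*-(\tau-\delta)p .
$$

This contradicts the definition of a certificate and proves the claim.

*Counting.* Let the coordinates of $v$ be independent and equal to $1$ with probability $\rho$. By Chebyshev's inequality, $v$ is good with probability at least $1-1/(16\eta^2p)\ge1/2$. A side that is not full misses $0$ or $1$. Since $\rho\ge1/2$, the claim shows that the good vectors in any one rectangle have total probability at most $\rho^{\eta p}$. All good vectors must be covered, so there are at least $\frac12\rho^{-\eta p}$ rectangles. □

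**Remark 3.2.** Take $\delta=\tanh(D/4)-\tanh(D/8)$. On these instances, LFRBBR needs $2^{\Omega(p)}$ iterations to certify the accuracy that Algorithm 1 certifies with $p$ relaxations.

### 3.2. Polynomial-time algorithms

The next two constructions use the same ratio. For $K\ge1$ and $q\in[0,1]$, put

$$
\psi_K(q)=\frac{Kq}{1+(K-1)q},\qquad q_K=\frac1{1+\sqrt K},\qquad \tau_K=1-2q_K=\tanh\frac{\ln K}4 .
$$

The function $\psi_K$ maps $[0,1]$ onto itself and fixes $0$ and $1$. Its denominator lies in $[1,K]$. Direct expansion gives

$$
\psi_K(q)=q+\tau_K-\frac{(K-1)(q-q_K)^2}{1+(K-1)q}\ \ge\ q+\tau_K-(K-1)(q-q_K)^2. \tag{3.3}
$$

We use the following consequence of the PCP and parallel repetition theorems [17, 18]. A *label cover* instance is a bipartite graph with edge set $E$ and maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. Left vertices receive labels in $\Sigma$, and right vertices receive labels in $\Sigma'$. The edge $e=(u,v)$ is satisfied if $\pi_e$ maps the label of $u$ to that of $v$. For every $\eta>0$, there are finite alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from those where every labeling satisfies at most an $\eta$ fraction.

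**Theorem 3.2.** *Fix a profile $(W,B)$ and $0\le\epsilon<T(W,B)$, and let $p$ be part of the input. Unless* P = NP, *no polynomial-time algorithm finds a feasible point of value at most $\varphi^*+\epsilon$ on all rational instances with this profile. The same holds for finding a number in $[\varphi^*-\epsilon,\varphi^*]$.*

*Proof.* We may increase $\epsilon$ slightly and assume that it is rational. Let $\omega$ be optimal in (2.4). Choose rational squares $K_a\in[1,e^{\omega_a}]$, and then $\eta>0$, such that

$$
G:=\sum_aW_a\big(\tau_{K_a}-(K_a-1)\eta\big)>\epsilon .
$$

Write $q_a=q_{K_a}$ and $F=\sum_aW_aq_a$.

Given a label cover instance, introduce a probability vector $x_u$ on $\Sigma$ for each left vertex and a probability vector $x_v$ on $\Sigma'$ for each right vertex. Let $\mathcal X$ be defined by

$$
x_v(\ell')=\sum_{\ell:\,\pi_e(\ell)=\ell'}x_u(\ell)\qquad(e=(u,v)\in E,\ \ell'\in\Sigma').
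$$

A labeling that satisfies all edges gives a 0–1 point of $\mathcal X$. We can therefore reject at once if linear programming shows that $\mathcal X$ is empty.

For $Z\subseteq\Sigma$, put $x_u(Z)=\sum_{\ell\in Z}x_u(\ell)$ and $\nu_a(Z)=q_a^{|Z|}(1-q_a)^{|\Sigma|-|Z|}$. The objective is

$$
\varphi(x)=\sum_{a=1}^t\ \sum_{(u,v)\in E}\ \sum_{Z\subseteq\Sigma}\frac{W_a\nu_a(Z)}{|E|}\,\psi_{K_a}\big(x_u(Z)\big).
$$

It has $O(|E|)$ ratios with rational data. The ranges in group $a$ sum to at most $W_a$, and its denominators lie in $[1,K_a]$. Distances between groups $a$ and $b$ are therefore at most $\ln K_a+\ln K_b\le B_{ab}$, so the instance has the required profile.

If a labeling satisfies all edges, then every $x_u(Z)$ is $0$ or $1$ at the corresponding point. There $\varphi=F$, so $\varphi^*\le F$.

Now suppose that every labeling satisfies at most an $\eta$ fraction of the edges, and let $x\in\mathcal X$. Draw the labels independently from the distributions given by $x$. The edge $e=(u,v)$ is satisfied with probability

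$$
\sum_\ell x_u(\ell)\,x_v(\pi_e(\ell))\ge\|x_u\|_2^2 .
$$

Thus the average of $\|x_u\|_2^2$ over the edges is at most $\eta$. Under $\nu_a$, the variable $x_u(Z)$ has mean $q_a$ and variance $q_a(1-q_a)\|x_u\|_2^2$. Averaging (3.3) gives $\varphi(x)\ge F+G>F+\epsilon$.

Either kind of algorithm would distinguish the two cases. □

**Remark 3.3.** With one group, Theorem 3.2 shows that the constant $\tanh(D/8)$ of Algorithm 1 is optimal. If only the distances $D_{ip}\le D$ are restricted, take $I_2=\{p\}$ and $(B_{11},B_{12},B_{22})=(2D,D,0)$. Then $T=W_1\tanh(D/4)$, which the relaxation of [1] attains. The improvement therefore depends on the distances among the other denominators.

### 3.3. Algorithms that solve convex subproblems

The next bound needs no complexity assumption. An algorithm knows the ratios and a polytope $Q\supseteq\mathcal X$ on which the denominators are positive. It accesses $\mathcal X$ only by queries. A query consists of a closed convex set $C\subseteq Q$ and a lower semicontinuous quasiconvex function $f$ on $C$. The oracle returns an arbitrary minimizer of $f$ on $\mathcal X\cap C$, or reports that this set is empty. Convex programs, single-ratio problems and the relaxations (2.1) are all queries of this kind.

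**Theorem 3.3.** *Let $D>0$ and $\kappa=e^{D/2}$. Consider instances with $p$ ratios, all $\Delta_i\le1$ and all $D_{ij}\le D$.*

*i) Suppose that a possibly randomized algorithm makes at most $N$ queries and, on every such instance, finds a feasible point of value at most $\varphi^*+\epsilon$ with probability at least $1/2$. Then*

$$
\epsilon\ge p\tanh\frac D8-\frac{\kappa-1}2\ln\big(4(p+1)(N+1)\big). \tag{3.4}
$$

*ii) If $4p^2\le N\le4^p$, a deterministic algorithm with at most $N$ queries achieves*

$$
\epsilon=\left(p-\tfrac12\lfloor\log_4N\rfloor\right)\tanh\frac D8 .
$$

*Thus, for fixed $D$ and $N$ in this range, the optimal error is $p\tanh(D/8)-\Theta(\log N)$.*

*Proof.* i) Take $Q=[0,1]^p$ and $\varphi(x)=\sum_i\psi_\kappa(x_i)$. Every polytope in $Q$ satisfies the range and distance conditions. Let $s$ be an integer nearest to $q_\kappa p$. Put $q=s/p$, $\lambda=1/(2N+2)$ and $\mathcal V=\{v\in\{0,1\}^p:\sum_iv_i=s\}$. Let $P$ be the convex hull of the centroids of all sets $S\subseteq\mathcal V$ with $|S|\ge\lambda|\mathcal V|$.

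Write $\operatorname{Ent}$ for the binary entropy with natural logarithms. If $m$ is the centroid of such a set $S$, then

$$
p\operatorname{Ent}(q)-\ln\frac{p+1}{\lambda}\le\ln|S|\le\sum_i\operatorname{Ent}(m_i)\le p\operatorname{Ent}(q)-2\|m-q\mathbf 1\|_2^2 .
$$

These inequalities follow, in order, from $\binom ps\ge e^{p\operatorname{Ent}(q)}/(p+1)$, subadditivity of entropy, and $\operatorname{Ent}''\le-4$ together with $\sum_im_i=s$. By convexity, every $x\in P$ satisfies

$$
\|x-q_\kappa\mathbf 1\|_2^2=\|x-q\mathbf 1\|_2^2+p(q-q_\kappa)^2\le\frac12\ln\frac{p+1}\lambda+\frac1{4p}\le\frac12\ln\big(4(p+1)(N+1)\big).
$$

Let $g$ denote the right side of (3.4). By (3.3), $\varphi\ge s+g$ on $P$. For $v\in\mathcal V$, however, the polytope $P_v=\operatorname{conv}(P\cup\{v\})$ contains the point $v$ of value $s$.

We claim that a convex set $J$ disjoint from $P$ meets $P_v$ for fewer than $\lambda|\mathcal V|$ vectors $v$. Let $S$ be the set of these vectors, and assume that it is nonempty. For each $v\in S$, choose a point $t_vv+(1-t_v)y_v\in J$ with $y_v\in P$ and $0<t_v\le1$. Average these points with weights proportional to $1/t_v$. The result lies in $J$ and is a convex combination of the centroid of $S$ and points of $P$. Hence that centroid is outside $P$, which forces $|S|<\lambda|\mathcal V|$.

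Fix an oracle for $P$, and let the oracle for $P_v$ give the same answer whenever that answer is valid. Fix the random choices of the algorithm and run it on $P$. For a query $(C,f)$, the set

$$
J=\{x\in C: f(x)<\min\nolimits_{P\cap C}f\},\qquad\min\emptyset=+\infty,
$$

is convex and disjoint from $P$. The answer remains valid for $P_v$ unless $P_v$ meets $J$. If the final output $\hat x$ is outside $P$, apply the claim also to $J=\{\hat x\}$.

Since $(N+1)\lambda=1/2$, for more than half of the vectors $v$ the run on $P_v$ is the same, and its output is either infeasible or in $P$. If $\epsilon<g$, all these runs fail. Averaging over the random choices gives one $P_v$ with success probability below $1/2$, a contradiction.

ii) Let $l=\lfloor\log_4N\rfloor\le p$. In each cell of Algorithm 1, bisect the ratio intervals belonging to the $l$ largest numbers $e_j$. On each of the resulting $2^l$ subcells, the error is at most

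$$
\Big(1-\frac l{2p}\Big)\sum_je_j\le\Big(p-\frac l2\Big)\tanh\frac D8 .
$$

The number of queries is at most $p^2+p+p2^l\le N$. □

### 3.4. Comparison of the bounds

Table 1 collects the results for instances with all $D_{ij}\le D$. The lower bounds hold for fixed $D$ and growing $p$.

**Table 1.** Guaranteed error divided by $R$.

| Method | Constant | As $D\to0$ | Cost of any smaller constant |
|---|---|---|---|
| Root relaxation, estimate of [1] | $1-e^{-D}$ | $\sim D$ | Estimate is not sharp |
| Root relaxation, Theorem 2.1 | $\tanh(D/4)$ | $\sim D/4$ | $2^{\Omega(p)}$ rectangles in a rectangular certificate |
| Algorithm 1 | $\tanh(D/8)$ | $\sim D/8$ | NP-hard; $2^{\Omega(p)}$ queries for any algorithm |

## 4. Conclusions

For many ratios whose denominators are within Hilbert distance $D$, rectangular branching with the relaxation of [1] cannot certify a constant below $\tanh(D/4)$ with subexponentially many nodes in the worst case. Choosing a different affine denominator at each node does not help. A single $p$-way branching on the largest scaled denominator replaces $D$ by $D/2$, and no polynomial-time method improves on this unless P = NP. For a fixed number of groups, the corresponding limit is the packing value (2.4).

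These are worst-case results, and we have not tested the new branching rule numerically. Theorem 3.1 requires bounds valid on whole cells, so it does not cover tightening $L_i$ and $U_i$ with an objective cutoff. Whether such tightening lets rectangular branching approach $\tanh(D/8)$ with polynomially many nodes remains open.

## References

1. B. Zhang, Y. Sun, Y. Qiao, Y. Gao, A linear fractional relaxation-based algorithm for solving sum-of-linear-ratios problems, *AIMS Math.*, **10** (2025), 22650–22677.
2. A. Charnes, W. Cooper, Programming with linear fractional functionals, *Nav. Res. Logist. Q.*, **9** (1962), 181–186.
3. T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Glob. Optim.*, **9** (1996), 113–119.
4. D. Depetrini, M. Locatelli, Approximation of linear fractional-multiplicative problems, *Math. Program.*, **128** (2011), 437–443.
5. S. Mittal, A. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, *Math. Program.*, **141** (2013), 103–120.
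6. T. Kuno, A branch-and-bound algorithm for maximizing the sum of several linear ratios, *J. Glob. Optim.*, **22** (2002), 155–174.
7. B. Zhang, Y. Gao, X. Liu, X. Huang, A new deterministic global computing algorithm for solving a kind of linear fractional programming, *Optimization*, **72** (2023), 1485–1531.
8. H. Luo, Y. Xu, H. Wu, G. Wang, A new branch-and-cut algorithm for linear sum-of-ratios problem based on SLO method and LO relaxation, *Comput. Optim. Appl.*, **90** (2025), 257–301.
9. P. Shen, Y. Wang, D. Wu, A spatial branch and bound algorithm for solving the sum of linear ratios optimization problem, *Numer. Algor.*, **93** (2023), 1373–1400.
10. T. He, S. Liu, M. Tawarmalani, Convexification techniques for fractional programs, arXiv:2310.08424.
11. G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.*, **85** (1957), 219–227.
12. S. Cohen, E. Fausti, Hyperbolic contractivity and the Hilbert metric on probability measures, arXiv:2309.02413.
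13. M. Bellare, P. Rogaway, The complexity of approximating a nonlinear program, *Math. Program.*, **69** (1995), 429–441.
14. I. Dinur, S. Safra, On the hardness of approximating minimum vertex cover, *Ann. Math.*, **162** (2005), 439–485.
15. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits, Deterministic and randomized polynomial-time approximation of radii, *Mathematika*, **48** (2001), 63–105.
16. M. Dyer, Z. Füredi, C. McDiarmid, Volumes spanned by random points in the hypercube, *Random Struct. Algor.*, **3** (1992), 91–106.
17. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM*, **45** (1998), 501–555.
18. R. Raz, A parallel repetition theorem, *SIAM J. Comput.*, **27** (1998), 763–803.
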